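# Counterfactual Image Editing as Coupling: A Short Proof of the Causal Validity of BD-CLS

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal image editor should set the edited features, preserve their non-descendants, and change their descendants at a rate the causal diagram allows. The main theorem of Pan and Bareinboim states that every Backdoor Disentangled Causal Latent Space (BD-CLS) has these three properties. In this work, we replace its proof with an elementary one and correct its statement. First, we show that the editor couples two observational distributions, and that this coupling can serve as the noise of the queried feature in the true model. Second, we show that the descendant clause is false in its printed generality. Under the original hypotheses, we prove it for a locally completed diagram, and show that no smaller bound is valid. We also prove it as printed under a graphical condition that includes every single unconfounded feature.

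## 1 Introduction

Editing an image amounts to asking how it would have looked had a feature taken another value. Observational data and a causal diagram rarely determine the answer. Pan and Bareinboim [5] therefore call an editor *counterfactually consistent* if its probabilities lie within the optimal bounds [9] implied by these two inputs.

More recently, they introduced the BD-CLS to obtain this guarantee for unlabeled features [6, Thm. 2]. Their theorem covers (a) the edited features, (b) their non-descendants, and (c) certain children. Its proof, the only one we know, builds an auxiliary causal model and invokes counterfactual calculus. It then enumerates the response functions of two canonical models and argues that their weights can be matched [6, App. B.2]. All our references to [6] concern the May 2025 report.

In this work, we keep their plan of matching the editor's estimate with a second causal model, but we write that model down directly. The following example shows how.

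**Example 1.** In the model of [6, Ex. 2], an old person has no umbrella with probability $0.92$ in the sun, and has one with probability $0.72$ in the rain. A BD-CLS that turns sun into rain produces a pair (umbrella before, umbrella after) with these marginals. Now change the true model as follows: draw such a pair in advance, and use its first entry in the sun and its second in the rain. The diagram and the observational distribution stay the same, and the counterfactual probability is now the editor's. Hence the editor's probability lies within the optimal bound. ■

The ingredients have precedents. Using a table of responses as noise goes back to Balke and Pearl [1]. De Lara [4] describes Markovian counterfactuals as couplings of fixed marginals. Closest to our construction, Zhou and Sun [10, Thm. 1] show that every locally feasible response distribution is attainable in a finite Markovian model, given a complete factual record. The theorem of [6] allows confounding, which we handle with the c-component argument of Tian and Pearl [8]. We prove everything we use. Our contributions are:

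1. We prove (a) and (b) in full. We prove (c) under its original hypotheses for a completed diagram $\mathcal G^+$, and for the original diagram $\mathcal G$ under a graphical condition (Thm. 1).
2. We show that the estimates of BD-CLSs fill the whole bound for $\mathcal G^+$ (Prop. 1). So whenever the printed clause (c) holds for all BD-CLSs of a given model and query, it coincides with our conclusion.
3. We give two counterexamples to the printed clause (c) (Ex. 2 and 3). **That clause therefore cannot be proved without a correction.**

**Preliminaries.** Bold letters denote sets of variables and lowercase letters their values. A structural causal model (SCM) is an acyclic system of equations $K\leftarrow f_K(\mathbf{Pa}(K),\mathbf U_K)$ whose exogenous variables are mutually independent. Its diagram has an arrow into $K$ from each parent. It has a bidirected edge between any two variables that read a common exogenous variable. A mechanism may ignore an argument, so adding edges can only widen a bound, as in [6, App. B.2].

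We write $\mathbf{Sib}[K]$ for $K$ together with its bidirected neighbors. A *c-component* is a connected component of the bidirected edges. A *coupling* of two distributions is a joint distribution having them as marginals.

## 2 Augmented SCMs and Counterfactual Consistency

We first recall the setting of [6].

**Definition 1 (Augmented SCM).** The true model $\mathcal M^*$ is an SCM over labeled factors $\mathbf V$ and unlabeled factors $\mathbf L$, together with an image $\mathbf I\leftarrow f_{\mathbf I}(\mathbf V,\mathbf L)$ that is a child of every factor. A map $h$ recovers the factors: $h(\mathbf I)=(\mathbf V,\mathbf L)$. ■

Write $P^*$ for its distribution, $\mathcal G$ for its diagram over the factors, and $h_{\mathbf W}$ for the $\mathbf W$-coordinates of $h$. An edit changes $\mathbf X\subseteq\mathbf V$ from $\mathbf x$ to $\mathbf x'$. Let $\mathbf{ND}$ be the factors outside $\mathbf X$ that descend from no member of $\mathbf X$, and put $\mathbf O=\mathbf X\cup\mathbf{ND}$.

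**Definition 2 (Ctf-consistency).** For a diagram $\mathcal H$, let $\Omega(\mathcal H)$ be the set of SCMs with diagram $\mathcal H$ that induce $P^*(\mathbf V,\mathbf L)$. The *optimal bound* of a query is the smallest closed interval containing its values on $\Omega(\mathcal H)$. An estimate in this interval is *ctf-consistent relative to $\mathcal H$*. ■

The notion used in [6] is the case $\mathcal H=\mathcal G$.

## 3 Causal Validity through Coupling

This section describes the editor and the queries it is meant to answer (Sec. 3.1), and then states the guarantee (Sec. 3.2).

### 3.1 BD-CLS and descendant queries

Fix a *backdoor set* $\mathbf B\subseteq\mathbf V\cap\mathbf{ND}$, meaning that $\mathbf B$ blocks every path from $\mathbf X$ to $\mathbf I$ that begins with an arrow into $\mathbf X$.

**Definition 3 (BD-CLS).** A BD-CLS is an SCM $\widehat{\mathcal M}$ over $\{\mathbf X,\mathbf B,\mathbf Z,\mathbf I\}$, with distribution $\widehat P$ and image $\mathbf I\leftarrow\widehat f(\mathbf X,\mathbf B,\mathbf Z)$, such that:

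1. (generation) $\widehat P(\mathbf I\mid\mathbf X,\mathbf B)=P^*(\mathbf I\mid\mathbf X,\mathbf B)$, both sides being defined at the same values of $(\mathbf X,\mathbf B)$;
2. (disentanglement) $h_{\mathbf{ND}}\circ\widehat f$ does not depend on its argument $\mathbf X$;
3. (structure) $\mathbf B$ and $\mathbf Z$ are non-descendants of $\mathbf X$, and $\mathbf X\perp\mathbf Z\mid\mathbf B$. ■

In [6, Def. 4], the third condition is given by a diagram that implies ours. The BD-CLSs we construct also have the form used there: $\mathbf Z$ is generated from $\mathbf B$ and independent noise.

Features of $\widehat{\mathcal M}$ are read from its images through $h$. For a set $\mathbf Y$ of factors, the target query in an SCM $\mathcal M$ and its estimate are

$$
Q^{\mathcal M}=P^{\mathcal M}(\mathbf Y_{\mathbf x'}=\mathbf y'\mid\mathbf v,\mathbf l),\qquad
\widehat Q=\widehat P\big(h_{\mathbf Y}(\mathbf I_{\mathbf x'})=\mathbf y'\;\big|\;h_{\mathbf X,\mathbf{ND},\mathbf Y}(\mathbf I)=(\mathbf x,\mathbf{nd},\mathbf y)\big).
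$$

Here $\mathbf x,\mathbf{nd},\mathbf y$ are parts of the factual record $(\mathbf v,\mathbf l)$, and $\mathbf b$ is part of $\mathbf{nd}$.

As in [6, App. B.2], the domains of $\mathbf X,\mathbf{ND},\mathbf Y$ are finite. We take $P^*(\mathbf x,\mathbf{nd},\mathbf y)>0$, so that $\widehat Q$ is defined. We also take $P^*(\mathbf x',\mathbf b)>0$, so that the generation condition applies to the edit. Other factors may be continuous, and statements conditional on $(\mathbf v,\mathbf l)$ then hold almost everywhere. In that case we use the version of $Q^{\mathcal M}$ given by Eq. 4 below.

**Definition 4 (Admissible and shielded sets).** Let each member of $\mathbf Y$ be a child of every member of $\mathbf X$. Let $\mathbf C$ be the union of the c-components meeting $\mathbf Y$, and let $\mathbf T=(\mathbf C\cup\mathbf{Pa}(\mathbf C))\setminus\mathbf Y$ be the *augmented parents* of $\mathbf Y$.

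- $\mathbf Y$ is *admissible* if $\mathbf T\subseteq\mathbf O$.
- The *completed diagram* $\mathcal G^+$ adds to $\mathcal G$ all arrows from $\mathbf T$ to $\mathbf Y$ and all bidirected edges within $\mathbf Y$.
- $\mathbf Y$ is *shielded* if, in $\mathcal G$, every $Y\in\mathbf Y$ satisfies $\mathbf Y\subseteq\mathbf{Sib}[Y]$ and $\mathbf{Sib}[K]\subseteq\mathbf{Sib}[Y]$ for all $K\in\mathbf T\setminus\mathbf{Pa}(Y)$. ■

Admissibility is the hypothesis of [6, Thm. 2(c)], as explained in [6, App. B.2]. The completed diagram treats augmented parents as parents. In words, a shielded feature can either read or recompute each of its augmented parents.

A single $Y$ with no bidirected edge is shielded and has $\mathcal G^+=\mathcal G$, however the other factors are confounded. This covers the umbrella, bar color and bar width in [6]. The confounded $Y$ of [6, Eqs. 55–56] is also shielded.

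### 3.2 The validity theorem

**Theorem 1 (Causal validity of BD-CLS).** *Every BD-CLS for $\mathcal M^*$ satisfies the following.*

*(a) (intervention) $\widehat P(h_{\mathbf X}(\mathbf I_{\mathbf x'})=\tilde{\mathbf x}\mid\mathbf v,\mathbf l)=\mathbf 1[\tilde{\mathbf x}=\mathbf x']$.*

*(b) (non-descendants) $\widehat P(h_{\mathbf{ND}}(\mathbf I_{\mathbf x'})=\mathbf{nd}'\mid\mathbf v,\mathbf l)=\mathbf 1[\mathbf{nd}'=\mathbf{nd}]$.*

*(c) (descendants) If $\mathbf Y$ is admissible, some $\mathcal M'\in\Omega(\mathcal G^+)$ has $Q^{\mathcal M'}=\widehat Q$ for all $\mathbf y'$. If $\mathbf Y$ is also shielded, $\mathcal M'$ can be chosen in $\Omega(\mathcal G)$.* ■

In words, $\widehat Q$ is ctf-consistent relative to $\mathcal G^+$, and relative to $\mathcal G$ in the shielded case. Moreover, one model reproduces the whole conditional distribution of the edited $\mathbf Y$. The proof (App. A.1) follows Ex. 1.

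## 4 Sharpness and Counterexamples

The proof of Thm. 1 does not use this section. Here we show that its bound cannot be narrowed, and that $\mathcal G^+$ cannot always be replaced by $\mathcal G$.

### 4.1 The range of BD-CLS estimates

**Proposition 1 (Exact range).** *Let $\mathbf Y$ be admissible and $\mathbf x'\ne\mathbf x$. Put $p=P^*(\mathbf y\mid\mathbf x,\mathbf{nd})$ and $p'=P^*(\mathbf y'\mid\mathbf x',\mathbf{nd})$. Then*

$$
\{Q^{\mathcal M}:\mathcal M\in\Omega(\mathcal G^+)\}
=\{\widehat Q:\widehat{\mathcal M}\text{ is a BD-CLS}\}
=\Big[\max\Big\{0,\tfrac{p+p'-1}{p}\Big\},\ \min\Big\{1,\tfrac{p'}{p}\Big\}\Big].\tag{1}
$$

*Consequently, all BD-CLS estimates are ctf-consistent relative to $\mathcal G$ if and only if $\mathcal G$ and $\mathcal G^+$ give the same optimal bound.* ■

The interval is the familiar Fréchet bound for probabilities of causation [7], taken conditionally on covariates [3]. In Ex. 1 it rounds to $[0.70,0.78]$, in agreement with [6, Ex. 5].

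### 4.2 Failure of the printed clause

In both examples, the image is the tuple of all factors, and every configuration has positive probability. No arrow enters $X$, so the backdoor condition holds.

**Example 2 (One confounded child).** Let $X,B,U,E_0,E_1$ be independent bits, all fair except that $P(E_1=1)=0.01$. Let

$$N\leftarrow U\oplus E_B,\qquad Y\leftarrow U\oplus X.$$

The diagram is $B\to N\leftrightarrow Y\leftarrow X$. Since $\mathbf T=\{X,B,N\}=\mathbf O$, the feature $Y$ is admissible. Take $\mathbf B=\{B\}$, $\mathbf Z=(U,E_0,E_1)$ and

$$\widehat f(X,B,\mathbf Z)=\big(X,\ B,\ U\oplus E_B,\ U\oplus(X\wedge B)\big).$$

When $B=1$, this is the true image. When $B=0$, the pair $(N,Y)$ is uniform given $X$ in both models. The coordinates $(B,N)$ do not involve $X$, and $\mathbf Z$ is independent of $(X,B)$. So this is a BD-CLS. For the factual record $(0,0,0,0)$ and $x'=y'=1$, it gives $\widehat Q=0$.

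Now take any $\mathcal M\in\Omega(\mathcal G)$. Write $Y(\xi)$ and $N(\beta)$ for the responses to $X=\xi$ and $B=\beta$. They are jointly independent of $(X,B)$, so $(N(\beta),Y(\xi))$ has law $P^*(N,Y\mid X=\xi,B=\beta)$. As in Bell's argument [2], we compare $Y(0)$ and $Y(1)$ through a third response:

$$P\big(Y(0)=Y(1)\big)\le P\big(Y(0)\ne N(1)\big)+P\big(Y(1)=N(1)\big)=0.02.$$

Therefore

$$Q^{\mathcal M}=P\big(Y(1)=1\mid N(0)=0,\,Y(0)=0\big)\ge 1-\frac{0.02}{0.25}=0.92,$$

and $\widehat Q$ lies outside the optimal bound. ■

The last paragraph of the proof in [6, App. B.2] asserts that missing arrows from $\mathbf B$ and $\mathbf{ND}$ into $Y$ do not affect the bound. This step fails in Ex. 2. Adding $B\to Y$ admits the editor's own equations and widens the bound to $[0,1]$.

The printed clause also allows a set $\mathbf Y$, although its proof treats one variable. Read as a joint query, it fails even without confounding.

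**Example 3 (Two unconfounded children).** Let $X,U_1,U_2$ be independent bits with means $\frac12,\frac13,\frac23$, and let $Y_j\leftarrow X\oplus U_j$. Take $\mathbf B=\emptyset$ and $\mathbf Z=(U_1,U_2)$. The editor that outputs $(0,U_1,U_2)$ when $X=0$ and $(1,U_2,U_1)$ when $X=1$ is a BD-CLS. For $x=0$, $x'=1$ and $\mathbf y=\mathbf y'=(1,1)$, it gives $\widehat Q=1$.

In any $\mathcal M\in\Omega(\mathcal G)$ the three factors have independent noises, so

$$Q^{\mathcal M}\le P\big(Y_2(1)=1\mid Y_2(0)=1\big)\le\frac{1/3}{2/3}=\frac12.\qquad ■$$

## 5 Conclusions

A BD-CLS couples the distributions of a feature before and after an edit, conditional on the non-descendants. Inserting this coupling into the true model proves causal validity (Thm. 1). The resulting bound is exact (Prop. 1), and it can be wider than the bound for the original diagram (Ex. 2 and 3). Shielding is sufficient for the two bounds to agree. We do not claim that it is necessary, and we leave a purely graphical characterization open.

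# Appendix

## A Proofs

### A.1 Proof of Thm. 1

*Proof.* **(a) intervention.** By generation, $h_{\mathbf X,\mathbf B}(\mathbf I)=(\mathbf X,\mathbf B)$ almost surely in $\widehat{\mathcal M}$, so we may condition on either side. By structure, $\mathbf I_{\mathbf x'}=\widehat f(\mathbf x',\mathbf B,\mathbf Z)$, and $\mathbf Z$ has the same law given $(\mathbf x,\mathbf b)$ as given $(\mathbf x',\mathbf b)$. Hence

$$
\widehat P(\mathbf I_{\mathbf x'}\in\cdot\mid\mathbf x,\mathbf b)=\widehat P(\mathbf I\in\cdot\mid\mathbf x',\mathbf b)=P^*(\mathbf I\in\cdot\mid\mathbf x',\mathbf b).\tag{2}
$$

Under the last law, $h_{\mathbf X}=\mathbf x'$ almost surely. This remains true after conditioning further on $(\mathbf v,\mathbf l)$.

**(b) non-descendants.** The images $\mathbf I$ and $\mathbf I_{\mathbf x'}$ differ only in the first argument of $\widehat f$. Disentanglement gives $h_{\mathbf{ND}}(\mathbf I_{\mathbf x'})=h_{\mathbf{ND}}(\mathbf I)$.

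**(c) descendants.**

*Step 1: extract the coupling.* Let $\pi$ be the law of $(h_{\mathbf Y}(\mathbf I),h_{\mathbf Y}(\mathbf I_{\mathbf x'}))$ in $\widehat{\mathcal M}$ given $(\mathbf x,\mathbf{nd})$, so that $\widehat Q=\pi(\mathbf y'\mid\mathbf y)$. By (b), the events $h_{\mathbf{ND}}(\mathbf I)=\mathbf{nd}$ and $h_{\mathbf{ND}}(\mathbf I_{\mathbf x'})=\mathbf{nd}$ coincide. Condition the generation identity and Eq. 2 on this event. We get $P^*(\mathbf x',\mathbf{nd})>0$, and

$$
\pi\text{ is a coupling of }P^*(\mathbf Y\mid\mathbf x,\mathbf{nd})\text{ and }P^*(\mathbf Y\mid\mathbf x',\mathbf{nd}).\tag{3}
$$

*Step 2: separate the noise.* The set $\mathbf O$ contains all its parents. This is clear for parents of $\mathbf{ND}$. A parent $K\notin\mathbf O$ of some $X_i$ would give an unblocked backdoor path $X_i\leftarrow K\to\mathbf I$.

Take any SCM $\mathcal M$ with diagram $\mathcal G$ or $\mathcal G^+$; both diagrams have the same $\mathbf O,\mathbf C,\mathbf T$. Split its exogenous variables into those read by $\mathbf C$, denoted $\mathbf U_{\mathbf C}$, and the rest, $\mathbf U^-$. No factor outside $\mathbf C$ reads $\mathbf U_{\mathbf C}$. Let $\mathbf D$ be the factors outside $\mathbf O\cup\mathbf Y$. By admissibility they lie outside $\mathbf C$, so their equations express $\mathbf D$ as a function of $(\mathbf O,\mathbf Y,\mathbf U^-)$.

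The event $\mathbf O=\mathbf o$ says that each equation of $\mathbf O$ holds at the values $\mathbf o$. The equations of $\mathbf O\cap\mathbf C$ constrain only $\mathbf U_{\mathbf C}$, and involve only the $\mathbf T$-coordinates of $\mathbf o$. The others constrain only $\mathbf U^-$. So, given $\mathbf O$, the two groups of noises remain independent, and the law of $\mathbf U_{\mathbf C}$ depends only on $\mathbf T$.

Both $\mathbf Y$ and $\mathbf Y_{\mathbf x'}$ are functions of $(\mathbf T,\mathbf U_{\mathbf C})$, because the intervention leaves $\mathbf T\setminus\mathbf X\subseteq\mathbf{ND}$ unchanged. Therefore

$$
P^{\mathcal M}(\mathbf Y\mid\mathbf O,\mathbf U^-)=P^{\mathcal M}(\mathbf Y\mid\mathbf T),\qquad
Q^{\mathcal M}=P^{\mathcal M}(\mathbf Y_{\mathbf x'}=\mathbf y'\mid\mathbf x,\mathbf{nd},\mathbf y).\tag{4}
$$

The second identity holds because, given $(\mathbf O,\mathbf Y)$, the variable $\mathbf Y_{\mathbf x'}$ is independent of $\mathbf U^-$ and hence of $\mathbf D$.

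*Step 3: insert the coupling.* Let $\mathbf t$ and $\mathbf t'$ be the values of $\mathbf T$ in $(\mathbf x,\mathbf{nd})$ and $(\mathbf x',\mathbf{nd})$. By Eqs. 3 and 4, $\pi$ couples $P^*(\mathbf Y\mid\mathbf t)$ and $P^*(\mathbf Y\mid\mathbf t')$. Since $\mathbf X\subseteq\mathbf T$, we have $\mathbf t=\mathbf t'$ only when $\mathbf x=\mathbf x'$, and then $\pi$ is diagonal. We can thus draw a new exogenous table $R=(R_{\mathbf s})_{\mathbf s}$, indexed by the values of $\mathbf T$, with

$$(R_{\mathbf t},R_{\mathbf t'})\sim\pi,\qquad R_{\mathbf s}\sim P^*(\mathbf Y\mid\mathbf s)\ \text{ whenever }P^*(\mathbf s)>0.$$

Obtain $\mathcal M'$ from $\mathcal M^*$ by replacing only the equations of $\mathbf Y$ with

$$\mathbf Y\leftarrow R_{\mathbf T},\tag{5}$$

keeping their old arguments as unused ones. Its diagram is $\mathcal G^+$.

The pair $(\mathbf O,\mathbf U^-)$ is unchanged and is independent of $R$. Given this pair, $\mathbf Y$ has law $P^*(\mathbf Y\mid\mathbf T)$ in both models, by Eqs. 4 and 5. Also, $\mathbf D$ is the same function of $(\mathbf O,\mathbf Y,\mathbf U^-)$ in both. So $\mathcal M'\in\Omega(\mathcal G^+)$.

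On the event $\mathbf O=(\mathbf x,\mathbf{nd})$ we have $(\mathbf Y,\mathbf Y_{\mathbf x'})=(R_{\mathbf t},R_{\mathbf t'})$. Eq. 4, applied to $\mathcal M'$, now gives

$$Q^{\mathcal M'}=P(R_{\mathbf t'}=\mathbf y'\mid R_{\mathbf t}=\mathbf y)=\pi(\mathbf y'\mid\mathbf y)=\widehat Q.$$

*The shielded case.* In the new equation of each $Y\in\mathbf Y$, repeatedly replace any argument $K\in\mathbf T\setminus\mathbf{Pa}(Y)$ by $f_K(\mathbf{Pa}(K),\mathbf U_K)$, with parents taken in $\mathcal G$. Such a $K$ lies in $\mathbf{Sib}[Y]\cap\mathbf O\subseteq\mathbf C\cap\mathbf O$, so its parents again lie in $\mathbf T$. The process ends by acyclicity.

Since $\mathbf X\subseteq\mathbf{Pa}(Y)$, we never substitute for a member of $\mathbf X$. So no value changes, with or without the intervention. All endogenous arguments of $Y$ now lie in $\mathbf{Pa}(Y)$. Its new exogenous arguments are $R$ and the variables in the sets $\mathbf U_K$. These are read only within $\mathbf Y$ and the sets $\mathbf{Sib}[K]$, all of which lie in $\mathbf{Sib}[Y]$. The diagram is therefore $\mathcal G$. □

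### A.2 Proof of Prop. 1

*Proof.* We show that each set in Eq. 1 is contained in the next, and the last in the first.

**Models give editors.** Let $\mathbf S$ be the union of the c-components of $\mathcal G$ meeting $\mathbf X$. We claim that $\mathbf S\cup\mathbf{Pa}(\mathbf S)\subseteq\mathbf X\cup\mathbf B$. Otherwise, take a shortest path from $\mathbf X$ to a factor $W\notin\mathbf X\cup\mathbf B$ whose edges are bidirected, except that the last may be an arrow out of $W$. Its interior vertices are colliders and, by minimality, lie in $\mathbf B$. Appending $W\to\mathbf I$ gives an unblocked backdoor path, a contradiction. In particular $\mathbf S$ misses $\mathbf Y$, so $\mathbf S$ and its parents are the same in $\mathcal G^+$.

Given $\mathcal M\in\Omega(\mathcal G^+)$, let $\mathbf Z$ be its exogenous variables not read by $\mathbf S$. Solve the equations of the factors outside $\mathbf X\cup\mathbf B$, and apply $f_{\mathbf I}$. This gives $\mathbf I=\widehat f(\mathbf X,\mathbf B,\mathbf Z)$ and $\mathbf I_{\mathbf x'}=\widehat f(\mathbf x',\mathbf B,\mathbf Z)$, where $h_{\mathbf{ND}}\circ\widehat f$ depends only on $(\mathbf B,\mathbf Z)$.

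Consider the equations defining the event $(\mathbf X,\mathbf B)=(\xi,\beta)$. By the claim, those of $\mathbf S$ involve only $(\xi,\beta)$ and noises outside $\mathbf Z$. Those of $\mathbf B\setminus\mathbf S$, after solving for their parents in $\mathbf{ND}$, involve only $(\beta,\mathbf Z)$. Hence $\mathbf X\perp\mathbf Z\mid\mathbf B$.

Define $\widehat{\mathcal M}$ by drawing $(\mathbf X,\mathbf B)\sim P^*$ from one exogenous variable, drawing $\mathbf Z\sim P^{\mathcal M}(\mathbf Z\mid\mathbf B)$ with fresh noise, and applying $\widehat f$. The tuple $(\mathbf X,\mathbf B,\mathbf I,\mathbf I_{\mathbf x'})$ has the same law as in $\mathcal M$. So $\widehat{\mathcal M}$ is a BD-CLS, and $\widehat Q=Q^{\mathcal M}$ by Eq. 4.

**Editors stay in the interval.** By Eq. 3, $p\widehat Q=\pi(\mathbf y,\mathbf y')$ is the probability of the intersection of two events with probabilities $p$ and $p'$. It lies between $\max\{0,p+p'-1\}$ and $\min\{p,p'\}$.

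**Models fill the interval.** For $q$ in the interval, the numbers

$$pq,\qquad p-pq,\qquad p'-pq,\qquad 1-p-p'+pq$$

are nonnegative. They form a joint law for two indicators with means $p$ and $p'$. Draw these indicators. Then sample from $P^*(\mathbf Y\mid\mathbf x,\mathbf{nd})$ conditional on $\mathbf 1[\mathbf Y=\mathbf y]$ equaling the first, and from $P^*(\mathbf Y\mid\mathbf x',\mathbf{nd})$ conditional on $\mathbf 1[\mathbf Y=\mathbf y']$ equaling the second. The result is a coupling $\pi$ as in Eq. 3 with $\pi(\mathbf y'\mid\mathbf y)=q$. Since $\mathbf x'\neq\mathbf x$, Step 3 applies to any such coupling and yields $\mathcal M'\in\Omega(\mathcal G^+)$ with $Q^{\mathcal M'}=q$.

This proves Eq. 1. The bound for $\mathcal G$ is contained in the bound for $\mathcal G^+$, so it contains every BD-CLS estimate exactly when the two bounds are equal. □
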